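# Worst-case relaxation times of data augmentation and sandwich algorithms for Bayesian quantile regression with a flat prior and fixed scale

Claude

*Autonomous unpublished manuscript*

Yang, Wang and He (2016) showed that the asymmetric Laplace posterior gives valid large-sample inference for regression quantiles once its covariance matrix has been computed and adjusted. In their discussion of that article, Hobert and Khare (2016) (hereafter H&K) proved that two MCMC algorithms for this computation are geometrically ergodic at every quantile level. They did not determine how fast the algorithms converge. Here we find, up to universal constants, the worst-case relaxation time of both algorithms. The result holds for every sample size $n$ and number of covariates $p$ with $n>p\ge2$, every quantile level, and every bound on the minimized check loss. As in H&K, the prior is flat, the scale is fixed, and the design has full column rank. Our upper bounds require nothing else of the data.

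Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i^T$, let $y\in\mathbb R^n$, and fix $\tau\in(0,1)$ and $\sigma>0$. Put
$$\varepsilon=1-2\tau,\qquad r_i=r_i(\beta)=\frac{y_i-x_i^T\beta}{2\sigma},\qquad a_i=\nabla r_i=-\frac{x_i}{2\sigma}.$$
With $\rho_\tau(u)=u[\tau-I(u<0)]$, the posterior density is $\pi(\beta)\propto e^{-V(\beta)}$, where
$$V(\beta)=\frac1\sigma\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)=\sum_{i=1}^n\big(|r_i|-\varepsilon r_i\big).$$
For a vector $t$ with positive entries, write $M(t)=\sum_i a_ia_i^T/t_i$.

Both algorithms use the latent variables of Kozumi and Kobayashi (2011). We rescale H&K's $z_i$ to $v_i=z_i/[2\sigma\tau(1-\tau)]$. The joint density is then
$$\pi(\beta,v)=\pi(\beta)\prod_{i=1}^n q(v_i|r_i),\qquad q(x|r)=\frac1{\sqrt{2\pi x}}\exp\Big\{-\frac{(x-|r|)^2}{2x}\Big\},\quad x>0 .$$
Given $v$, the vector $\beta$ is normal with covariance matrix $M(v)^{-1}$. From the current state $\beta$, the data augmentation (DA) and sandwich algorithms move as follows.

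---

One iteration of the DA algorithm:

1. Generate independent $v_i\sim q(\cdot\,|r_i(\beta))$, $i=1,\dots,n$.
2. Generate the new state from $\pi(\cdot\,|v)$.

---

One iteration of the sandwich algorithm:

1. Generate $v$ as above.
2. Generate $g>0$ from the density proportional to $g^{n-1}\pi(gv)$, where $\pi(v)$ is the marginal density of $v$. (This is H&K's generalized inverse Gaussian draw.)
3. Generate the new state from $\pi(\cdot\,|gv)$.

---

Write $K$ and $K^*$ for the two Markov operators on $L^2_0(\pi)$, the space of square integrable functions with mean zero. They satisfy $0\le K^*\le K$ (Khare and Hobert, 2011). Their *relaxation times* are
$$T=\frac1{1-\|K\|},\qquad T^*=\frac1{1-\|K^*\|}\le T .$$
In $k$ steps, the DA chain multiplies the $L^2$ distance to $\pi$ by at most $e^{-k/T}$. The asymptotic variance of any of its ergodic averages is at most $2T-1$ times that under independent sampling.

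Earlier results on these chains and their close relatives are qualitative (Khare and Hobert, 2011, 2012; Choi and Hobert, 2013; H&K). Polynomial bounds for other DA algorithms have been obtained by conductance arguments (Lee and Zhang, 2024; Cui and Qin, 2025). The closest is Cui and Qin's bound for symmetric Laplace errors with a lasso prior, which has degree at least five in $n$. Andrieu and Power (2026) transfer a Poincaré inequality for $\pi$ to a Markov chain through a smoothing kernel with bounded Fisher information. We follow that general plan, but the Fisher information of $v$ about $\beta$ is $\sum_i a_ia_i^T/|r_i|$, which is not even integrable.

Two numbers describe the lack of fit. The first is $L=\min_\beta V(\beta)$, the minimized check loss divided by $\sigma$. The second is
$$Q=\sum_{i=1}^n w_i-p,\qquad\text{where } w_i=E|r_i| .$$
Expectations are under $\pi(\beta,v)$ unless we say otherwise. The letters $C$ and $c$ denote positive *universal* constants, which may change from line to line.

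**Theorem 1.** *(a) For every $X$ of full column rank and all $y$, $\tau$ and $\sigma$,*
$$T^*\le T\le C(1+Q),\qquad\text{and}\qquad 0\le Q\le\frac{L+4(1-2\tau)^2p}{\tau(1-\tau)} .$$

*(b) Fix $n>p\ge2$, $\tau$, $\sigma$ and $L_0\ge0$. Taking suprema over all $(X,y)$ with $X$ of full column rank and $L\le L_0$,*
$$c\,\frac{1+L_0+(1-2\tau)^2p}{\tau(1-\tau)}\le\sup T^*\le\sup T\le C\,\frac{1+L_0+(1-2\tau)^2p}{\tau(1-\tau)} .$$

Thus the sample size matters in the worst case only through the loss. At the median, the same is true of the dimension. At any other level, the worst case grows linearly in $p$, even among data sets that are fitted exactly. If $\sigma$ is set equal to the average check loss of the frequentist fit (assumed positive), then $L=n$, and $T\le Cn/[\tau(1-\tau)]$ for every data set. The sandwich step improves the worst case in (b) by at most a constant factor.

Part (a) follows from a bound that adapts to the data set at hand. Rows with $x_i=0$ do not affect $K$, so suppose there are none. The $\ell_1$ *Lewis weights* of $X$ are the unique positive numbers satisfying
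$$\omega_i^2=a_i^TM(\omega)^{-1}a_i,\qquad i=1,\dots,n$$
(Lewis, 1978; Cohen and Peng, 2015). Like leverages, they depend only on $X$, are at most 1, and sum to $p$. Let $\Gamma$ be the posterior covariance matrix of $\beta$, and define
$$\Lambda(t)=\lambda_{\max}\big(\Gamma M(t)\big)=\sup_{b\ne0}\frac{\operatorname{Var}(b^Tr)}{\sum_i t_ib_i^2}.$$
Below, $|r(\beta)|$ is the vector of absolute residuals and $\mathbf 1$ is the vector of ones.

**Theorem 2.** *Suppose that $X$ has full column rank and no zero rows. For all $y$, $\tau$, $\sigma$ and every $t\in[0,\infty)^n$,*
$$\frac{\Lambda(w)}9\le T\le C\Big\{\sum_{i=1}^n t_i+\sup_\beta\Lambda\big(|r(\beta)|+\omega+t\big)+\log\big(2+\Lambda(\omega)\big)\Big\}.$$
*In particular, $T\le C\{1+\Lambda(\omega)\}$ and $T\le C\{1+\sqrt{n\Lambda(\mathbf 1)}\}$.*

For example, if $w_i\le A\omega_i$ for all $i$, then $\Lambda(w)/9\le T\le C\{1+A\Lambda(w)\}$. When $A$ is bounded, posterior moments therefore determine the order of $T$ in any dimension.

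We use two known facts about log-concave distributions. The first is Borell's (1974) inequality $EZ^2\le C(E|Z|)^2$ for a real log-concave variable $Z$. The second is the Kannan–Lovász–Simonovits inequality, proved by Bizeul, Klartag and Lehec (2026, Theorem 1.1) using a criterion of Song and Zhang. It states that a log-concave distribution with identity covariance matrix satisfies
$$\operatorname{Var}(\varphi)\le C\,E\|\nabla\varphi\|^2 \tag{1}$$
for all locally Lipschitz, square integrable $\varphi$. We use (1) only once. Substituting the earlier bound of Klartag (2023) would multiply our upper bounds on $T$ by $\log(ep)$.

We also need some elementary properties of the two conditional distributions. For $r_i\neq0$, the inverse Gaussian moment formulas give
$$E[v_i^{-1}|\beta]=|r_i|^{-1},\quad \operatorname{Var}(v_i^{-1}|\beta)=|r_i|^{-3},\quad E[v_i|\beta]=|r_i|+1,\quad\operatorname{Var}(v_i|\beta)=|r_i|+2. \tag{2}$$
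A zero row adds $|r_i|$ to $Q$ and at least $\tau(1-\tau)|r_i|$ to $L$. We may therefore assume, in the four lemmas and the proof of Theorem 1(a), that there are no zero rows. Put
$$m_i=E[r_i|v],\qquad c_i^2=\operatorname{Var}(r_i|v),\qquad \ell_i=c_i^2/v_i .$$
The $\ell_i$ are weighted least squares leverages, so $\sum_i\ell_i=p$. Also $\operatorname{Cov}(r|v)\preceq\operatorname{diag}(v)$. We have $c_i^{-2}=v_i^{-1}+\gamma_i$, where $\gamma_i\ge0$ depends only on $v_{-i}=(v_j)_{j\ne i}$. Finally, the Dirichlet form of $K$ is $\mathcal E(f)=E\operatorname{Var}(f|v)$, and $T=\sup_f\operatorname{Var}(f)/\mathcal E(f)$.

Our first lemma reduces Theorem 1(a) to Theorem 2.

**Lemma 1.** *Let $S=\{i:w_i>32\omega_i\}$. Then*

*(a) $\mathcal E(b^Tr)\le9\sum_iw_ib_i^2$ for all $b\in\mathbb R^n$;*

*(b) $Q\ge0$ and $\Lambda(w)\le C(1+Q)$;*

*(c) $\sum_{i\in S}w_i\le4Q$;*

*(d) $Q\le(L+4\varepsilon^2p)/[\tau(1-\tau)]$.*

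*Proof.* Define $R_i=r_i|r_i|/v_i$ and $\bar R_i=E[R_i|v]$. Given $\beta$, the $R_i$ are independent, with means $r_i$ and variances $|r_i|$, by (2). Hence $E[b^T(R-r)]^2=\sum_iw_ib_i^2$. The Gaussian Poincaré inequality, applied given $v$, yields
$$E\operatorname{Var}(b^TR|v)\le4\sum_ib_i^2E[r_i^2/v_i]=4\sum_iw_ib_i^2 .$$
By the triangle inequality,
$$E\big[b^T(r-\bar R)\big]^2\le9\sum_iw_ib_i^2 . \tag{3}$$
Since $\bar R$ is a function of $v$, this proves (a).

Let $Q_i=E[m_i^2/v_i]$. Then
$$w_i=E[r_i^2/v_i]=E\ell_i+Q_i,\qquad\text{so}\qquad Q=\sum_iQ_i\ge0. \tag{4}$$
Let $Z$ be normal with mean $m$ and fixed variance. The function $m\mapsto E[Z|Z|]$ vanishes at zero, and its derivative $2E|Z|$ increases with $|m|$. Thus $|\bar R_i|\le2|m_i|E[\,|r_i|\,|v]/v_i$, and Cauchy–Schwarz gives
$$E|\bar R_i|\le2\sqrt{w_iQ_i}. \tag{5}$$
From (3) and (5), $E|b^Tr|\le(3+2\sqrt Q)(\sum_iw_ib_i^2)^{1/2}$. Borell's inequality now gives (b).

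For (c), let $\lambda_i=a_i^TM(w)^{-1}a_i/w_i$. Apply (a) with $b_j=a_j^TM(w)^{-1}a_i/w_j$. For this choice $b^Tr-r_i$ is constant, so $Ec_i^2\le9w_i\lambda_i$. Next, $c_i\le\sqrt{\pi/2}\,E[\,|r_i|\,|v]$. Given $(\beta,v_{-i})$, the variable $c_i$ increases with $v_i$, while $|r_i|/v_i$ decreases and has mean one. Chebyshev's association inequality therefore gives
$$E\ell_i\le\sqrt{\pi/2}\;E\big[c_i|r_i|/v_i\big]\le\sqrt{\pi/2}\;Ec_i\le4\sqrt{w_i\lambda_i}\le w_i/2+8\lambda_i .$$
With (4), this shows that $w_i\le16\lambda_i+2Q_i$.

Write $M(w)=A+B$, where $A$ collects the terms with $i\in S$. Then
$$\sum_{i\in S}\lambda_i=\operatorname{tr}\{(A+B)^{-1}A\}=p-\operatorname{tr}\{(A+B)^{-1}B\}.$$
This quantity is increasing in $A$ and decreasing in $B$. Replace $w_i$ by $32\omega_i$, first in $A$ and then in $B$. This increases $A$ and decreases $B$, so
$$\sum_{i\in S}\lambda_i\le\sum_{i\in S}\omega_i\le\frac1{32}\sum_{i\in S}w_i .$$
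Summing $w_i\le16\lambda_i+2Q_i$ over $S$ proves (c).

For (d), let $\hat\beta$ minimize $V$. Convexity and integration by parts give $EV-L\le E[(\beta-\hat\beta)^T\nabla V]=p$. Hence
$$Q\le L+|\varepsilon|\sum_i|Er_i| .$$
Suppose that $|\varepsilon|\le1/4$. Since $Er_i=E\bar R_i$, (5) gives
$$Q\le L+2|\varepsilon|\sqrt{(p+Q)Q}\le L+4\varepsilon^2p+3Q/4 ,$$
and (d) follows because $\tau(1-\tau)\le1/4$. If $|\varepsilon|>1/4$, use $\sum_i|Er_i|\le p+Q$ to get $(1-|\varepsilon|)Q\le L+4\varepsilon^2p$, and note that $1-|\varepsilon|\ge\tau(1-\tau)$. □

*Proof of Theorem 1, given Theorem 2.* Take $t_i=w_i$ for $i\in S$ and $t_i=0$ otherwise. Then $\sum_it_i\le4Q$ and $\omega+t\ge w/32$. By Lemma 1, the first two terms in the upper bound of Theorem 2 are at most $C(1+Q)$.

For the third term, choose $d$ with $d^T\Gamma^{-1}d=1$ and $d^TM(\omega)d=\Lambda(\omega)$. Cauchy–Schwarz and Borell's inequality give
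$$|a_i^Td|\le\omega_i\Lambda(\omega)^{1/2},\qquad |a_i^Td|\le\operatorname{Var}(r_i)^{1/2}\le Cw_i. \tag{6}$$
Splitting $\sum_i(a_i^Td)^2/\omega_i$ according to whether $i\in S$, we get
$$\Lambda(\omega)\le32\Lambda(w)+CQ\Lambda(\omega)^{1/2}.$$
So $\Lambda(\omega)\le C(1+Q)^2$. Together with Lemma 1(d), this proves (a) and the upper bound in (b).

We turn to the lower bound. Replacing $(X,y,\tau)$ by $(-X,-y,1-\tau)$ changes neither chain, so assume that $\varepsilon\ge0$. Choose the data so that $(r_1,r_3,\dots,r_{p+1})=\beta^T$, the residuals with $i>p+1$ are identically zero, and
$$r_1+r_2=Z:=\frac{1}{1-\varepsilon}\Big(L_0+\frac\varepsilon2\sum_{j=3}^{p+1}r_j\Big).$$
Then $L\le V(0)=L_0$.

Our test function is $G=v_1/(v_1+v_2)-1/2$. When $r_1$ is integrated out of $\pi(\beta,v)$, the result depends on $(v_1,v_2)$ only through $v_1+v_2$. Hence $G$ is uniform on $(-1/2,1/2)$.

The middle step of the sandwich algorithm acts on functions of $v$ as an orthogonal projection (Hobert and Marchev, 2008). This projection fixes the scale-invariant function $G$. Thus $\langle f,K^*f\rangle\ge(E[fG])^2/EG^2$ for all $f\in L_0^2(\pi)$. Taking $f=E[G|\beta]$ gives
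$$1/T^*\le12\,E\operatorname{Var}(G|\beta).$$
With $\mu_i=|r_i|+1$,
$$\Big|\frac{v_1}{v_1+v_2}-\frac{\mu_1}{\mu_1+\mu_2}\Big|=\frac{|v_2(v_1-\mu_1)-v_1(v_2-\mu_2)|}{(v_1+v_2)(\mu_1+\mu_2)}\le\frac{\max_{i=1,2}|v_i-\mu_i|}{\mu_1+\mu_2}.$$
By (2), $\operatorname{Var}(G|\beta)\le2/(\mu_1+\mu_2)\le2/(1+|Z|)$.

Since $\int e^{-|x|-|Z-x|}dx=(1+|Z|)e^{-|Z|}$, the marginal density of $(r_3,\dots,r_{p+1})$ is proportional to
$$(1+|Z|)\;e^{Z-|Z|}\prod_{j=3}^{p+1}e^{-|r_j|+\varepsilon r_j/2}.$$
Let $\tilde E$ refer to the probability density obtained by deleting the factor $1+|Z|$. Then $E[(1+|Z|)^{-1}]=1/(1+\tilde E|Z|)$. Under the product density alone, each $r_j$ has mean $\varepsilon/(1-\varepsilon^2/4)\ge\varepsilon$. The factor $e^{Z-|Z|}$ is nondecreasing in $Z$, so it cannot lower the mean of $Z$. Therefore
$$T^*\ge\frac{1+\tilde EZ}{24}\ge\frac{1-\varepsilon+L_0+\varepsilon^2(p-1)/2}{24(1-\varepsilon)}\ge\frac{1+L_0+\varepsilon^2p}{768\,\tau(1-\tau)} .$$
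The last step uses $p\ge2$, $1-\varepsilon+\varepsilon^2/4\ge1/4$ and $1-\varepsilon\le4\tau(1-\tau)$. □

It remains to prove Theorem 2. Lemma 2 replaces the weight $1/|r_i|$ in the Fisher information by a smaller weight $\eta_i$. Lemmas 3 and 4 control $\eta_i$ near the hyperplane $r_i=0$, uniformly in the design. Define
$$s_i=\min\{1,\gamma_i^{-1/2}\},\qquad G_i=1+(s_i^2/v_i)^{1/4},\qquad\eta_i(\beta)=E\big[(G_iv_i)^{-1}\big|\beta\big].$$
We have $E[v_i^{-3/4}|\beta]\le C|r_i|^{-1/2}$. For $|r_i|\ge1$ this follows from Jensen's inequality. For $|r_i|\le1$ it follows from $q(x|r_i)\le Cx^{-1/2}e^{-r_i^2/(2x)}$. Since $s_i$ and $v_i$ are independent given $\beta$,
$$\eta_i\le|r_i|^{-1}\qquad\text{and}\qquad\eta_i\le C|r_i|^{-1/2}E[s_i^{-1/2}|\beta]. \tag{7}$$

**Lemma 2.** *If $f\in L_0^2(\pi)$ is bounded, then $Kf$ is Lipschitz. For every bounded vector field $u$ on $\mathbb R^p$, writing $u_i=a_i^Tu$,*
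$$\big(E[u^T\nabla Kf]\big)^2\le C\,\mathcal E(f)\sum_iE[u_i^2\eta_i].$$

*Proof.* Let $\bar f(v)=E[f|v]$, $f_i=E[f|v,r_i]$ and $N_i=\operatorname{Var}(f_i|v)$. The variable $v_i$ enters the joint density only through $q(v_i|r_i)$. Hence $f_i$ is a function of $(v_{-i},r_i)$ alone.

We first show that
$$\sum_i\ell_iN_i\le\operatorname{Var}(f|v). \tag{8}$$
This is the variance form of the geometric Brascamp–Lieb inequality (compare Carlen and Cordero-Erausquin, 2009). Fix $v$ and standardize $\beta$ to a standard normal vector $Z$. Then $r_i=m_i+c_ie_i^TZ$, with unit vectors $e_i$ satisfying $\sum_i\ell_ie_ie_i^T=I$.

Expand $f$ in Hermite polynomials. In degree $k\ge1$, conditioning on $r_i$ is projection onto the normalized polynomial $H_k(e_i^TZ)$. These polynomials have inner products $(e_i^Te_j)^k$. It therefore suffices to show that the matrix with entries $\sqrt{\ell_i\ell_j}\,(e_i^Te_j)^k$ is $\preceq I$. For $k=1$ it is an orthogonal projection. For $k>1$ it is the Schur product of that projection with a correlation matrix, so the Schur product theorem applies. This proves (8).

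Next we show that the factor $G_i$ can be inserted in (8) on average. Fix $v_{-i}$, let $\mu$ be the law of $r_i$ given $v_{-i}$, and set
$$k(x)=\min_{b\in\mathbb R}\int(f_i-b)^2q(x|r_i)\,d\mu .$$
This is $N_i$ at $v_i=x$, multiplied by the conditional density of $v_i$ at $x$. If $x\le s_i^2\le x'\le2s_i^2$, then $q(x|r)\le e\,(x'/x)^{1/2}q(x'|r)$ for all $r$. Consequently $k(x)\le C(s_i^2/x)^{1/2}k(x')$, and
$$\int_0^{s_i^2}(s_i^2/x)^{1/4}k(x)\,dx\le C\int_{s_i^2}^{2s_i^2}k(x')\,dx' .$$
The leverage $\ell_i=1/(1+\gamma_iv_i)$ is at most 1, and is at least $1/3$ when $v_i\le2s_i^2$. Also $G_i\le2$ when $v_i\ge s_i^2$. It follows that $E[G_i\ell_iN_i]\le CE[\ell_iN_i]$. By (8),
$$\sum_iE[G_i\ell_iN_i]\le C\mathcal E(f). \tag{9}$$

Now $\partial_i\bar f=\operatorname{Cov}(f_i,r_i^2|v)/(2v_i^2)$ and $\operatorname{Var}(r_i^2|v)\le4\ell_iv_i(m_i^2+v_i)$. Thus
$$(\partial_i\bar f)^2\le\ell_iN_i(m_i^2+v_i)/v_i^3 .$$
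Let $W_i=v_i^3/(v_i+r_i^2)$. The ratio $(m_i^2+v_i)/(v_i+r_i^2)$ is at most $2+2(r_i-m_i)^2/v_i$, so its mean given $v$ is at most 4. Hence (9) implies
$$\sum_iE\big[G_iW_i(\partial_i\bar f)^2\big]\le C\mathcal E(f). \tag{10}$$

Finally, $Kf(\beta)=F(r(\beta))$, where $F(r)=\int\bar f(v)\prod_iq(v_i|r_i)\,dv$. For scalar $r\ne0$,
$$\partial_rq(x|r)=\operatorname{sign}(r)\,(1-|r|/x)\,q(x|r)=-\operatorname{sign}(r)\,\partial_xH(x,r),$$
where
$$H(x,r)=2e^{2|r|}\,\bar\Phi\Big(\frac{x+|r|}{\sqrt x}\Big)$$
and $\bar\Phi$ is the standard normal tail function. The first expression has $L^1(dx)$ norm at most 2, so $F$ is Lipschitz. The function $H$ vanishes as $x\to0$ and as $x\to\infty$. The Mills ratio bound $\bar\Phi(b)\le Ce^{-b^2/2}(1+b^2)^{-1/2}$, valid for $b\ge0$, gives $(H/q)^2\le Cx^2/(x+r^2)$.

Integrating by parts in $v_i$, we obtain, for almost every $\beta$,
$$|\partial_iF(r(\beta))|\le CE\big[\,|\partial_i\bar f|\,(W_i/v_i)^{1/2}\big|\beta\big].$$
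Since $u^T\nabla Kf=\sum_iu_i\,\partial_iF$, the lemma follows from (10) and Cauchy–Schwarz. □

By (7), we need to show that $s_i$ is rarely much smaller than $\omega_i$. None of $T$, $\Lambda$, $\omega_i$, $s_i$ and $\eta_i$ is affected by a linear reparametrization of $\beta$. For the next two proofs we use coordinates in which $M(\omega)=I$, so that $\|a_i\|=\omega_i$. For a unit vector $e$, define
$$Y_e=\big\{e^T(I+M(v))^{-1}e\big\}^{-1/2}\ge1,$$
and write $Y_i$ for $Y_e$ with $e=a_i/\omega_i$. Then
$$s_i\ge\min\{1,c_i\}\ge\omega_i/Y_i. \tag{11}$$

Call a measure $\nu$ on $\mathbb R^p$ *spread* if its mass is at most 1 and, for every unit vector $e$, the image of $\nu$ under $\beta\mapsto e^T\beta$ has a density bounded by 1. Let $E_\nu$ denote integration against $\nu(d\beta)\prod_iq(v_i|r_i)\,dv$.

**Lemma 3.** *If $M(\omega)=I$ and $\nu$ is spread, then $\Theta:=\sup_eE_\nu Y_e^{4/3}\le C$.*

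*Proof.* We have $Y_e^2\le1+e^TM(v)e\le1+\sum_jv_j^{-1}$. Hence $E[Y_e^{4/3}|\beta]\le1+\sum_j|r_j|^{-2/3}$, and $\Theta<\infty$. We will show that $\Theta\le C(1+\Theta^{3/8})$, which then proves the lemma.

Under $\nu$, the variable $r_j/\omega_j$ has density at most 1, so $E_\nu(\omega_j/|r_j|)^{4/5}\le11$. Hölder's inequality with exponents $8/5$ and $8/3$ gives
$$E_\nu\big[(\omega_j/|r_j|)^{1/2}Y_j^{1/2}\big]\le C\Theta^{3/8}. \tag{12}$$

Fix $e$ and $\alpha\in(0,1]$, and let $P=I+ee^T/\alpha$ and $b=e/(1+\alpha)$. Completing the square shows that
$$\frac1{\alpha+Y_e^{-2}}=\min_d\Big\{d^T(I+M(v))d+\frac{(e^Td-1)^2}\alpha\Big\}=\frac1{1+\alpha}+U, \tag{13}$$
where
$$U=\min_d\big\{(d-b)^TP(d-b)+d^TM(v)d\big\}\le1/\alpha .$$
Let $d$ be the minimizer and put $\xi_j=a_j^Td/v_j$. The first-order condition is $P(b-d)=\sum_j\xi_ja_j$. It gives
$$\sum_jv_j\xi_j^2\le U=\sum_j(a_j^Tb)\,\xi_j. \tag{14}$$

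Set $P_j=P+\sum_{k\ne j}a_ka_k^T/v_k$ and $h_j^2=a_j^TP_j^{-1}a_j$. By the Sherman–Morrison formula,
$$\xi_j=\frac{a_j^TP_j^{-1}Pb}{v_j+h_j^2},$$
and neither the numerator nor $h_j$ involves $v_j$. Since $I\preceq P_j\preceq(2/\alpha)(I+M(v))$,
$$(\alpha/2)^{1/2}\,\omega_j/Y_j\le h_j\le1. \tag{15}$$

We claim that, for $x\sim q(\cdot|r)$, $r\neq0$ and $0<h\le1$,
$$\Big(E\frac1{x+h^2}\Big)^2\le\frac{C}{(|r|h)^{1/2}}\;E\frac x{(x+h^2)^2}. \tag{16}$$
If $|r|\ge h$, this follows from Cauchy–Schwarz and $Ex^{-1}=1/|r|$. If $|r|<h$, the bound $q(x|r)\le x^{-1/2}$ shows that the left side is at most $C/h^2$. In that case $q(x|r)\ge c/h$ on $[h^2,2h^2]$, so the expectation on the right is at least $c/h$. This proves (16).

Apply (16) given $(\beta,v_{-j})$, and then use (14) and Cauchy–Schwarz:
$$E_\nu U\le C\Big\{\sum_j(a_j^Tb)^2\,E_\nu(|r_j|h_j)^{-1/2}\Big\}^{1/2}(E_\nu U)^{1/2}.$$
By (12) and (15), $E_\nu(|r_j|h_j)^{-1/2}\le C\alpha^{-1/4}\Theta^{3/8}/\omega_j$. Also $\sum_j(a_j^Tb)^2/\omega_j=\|b\|^2\le1$. Hence (13) gives
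$$E_\nu(\alpha+Y_e^{-2})^{-1}\le1+C\alpha^{-1/4}\Theta^{3/8}.$$
Multiply by $\alpha^{-2/3}$ and integrate over $(0,1)$. The right side is integrable because $2/3+1/4<1$. On the left, use $\int_0^1\alpha^{-2/3}(\alpha+x)^{-1}d\alpha\ge x^{-2/3}$ for $0<x\le1$. Taking the supremum over $e$ gives $\Theta\le C(1+\Theta^{3/8})$. □

The distributional Hessian of $V$ is concentrated on the hyperplanes $r_i=0$. For a continuous function $\psi$ with compact support, define the surface integral
$$B_i(\psi)=\|a_i\|^{-1}\int_{\{r_i=0\}}\psi\,\pi .$$
The integral of $\psi\pi$ against $\nabla^2V$ is then $2\sum_iB_i(\psi)\,a_ia_i^T$.

**Lemma 4.** *For every Lipschitz function $\psi$ with compact support, every $i$ and every $\delta>0$,*
$$E\big[\psi^2\eta_i\,I(|r_i|\le\delta\omega_i)\big]\le\frac{C\delta^{1/8}}{\omega_i}\,E\big[\psi^2+\nabla\psi^TM(\omega)^{-1}\nabla\psi\big].$$
*Moreover, $M(\omega)^{-1}\preceq C\Gamma$.*

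*Proof.* Both statements are invariant under linear reparametrization, so take $M(\omega)=I$. Write $\|\cdot\|_2$ for the $L^2(\pi)$ norm. Let $A<\infty$ be the supremum, over all hyperplanes, of the surface integral of $\psi^2\pi$. Then $B_j(\psi^2)\le A/\omega_j$. For a unit vector $e$, integration by parts gives
$$\|\psi\,\partial_eV\|_2^2=2E[\psi\,\partial_e\psi\,\partial_eV]+2\sum_j(a_j^Te)^2B_j(\psi^2)\le2\|\nabla\psi\|_2\|\psi\,\partial_eV\|_2+2A .$$
Thus $\|\psi\,\partial_eV\|_2\le2\|\nabla\psi\|_2+2\sqrt A$. By the fundamental theorem of calculus,
$$A\le\frac12\sup_e\int|\partial_e(\psi^2\pi)|\le2\|\psi\|_2\|\nabla\psi\|_2+\|\psi\|_2\sqrt A .$$
It follows that $A\le A_0:=3(\|\psi\|_2^2+\|\nabla\psi\|_2^2)$. So $\nu=\psi^2\pi/A_0$ is spread.

By (7), (11), Hölder's inequality and Lemma 3,
$$E_\nu\big[\eta_iI(|r_i|\le\delta\omega_i)\big]\le\frac C{\omega_i}\Big(\int_{-\delta}^\delta|x|^{-4/5}dx\Big)^{5/8}\Theta^{3/8}\le\frac{C\delta^{1/8}}{\omega_i}.$$
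This is the first statement. Now let $\psi$ increase to 1 through cutoff functions whose gradients tend uniformly to zero. We find that $e^T\beta$ has density at most 3 under $\pi$, and hence variance at least $1/108$. □

The last ingredient is duality through Bochner's formula, a standard method for log-concave measures (see, e.g., Barthe and Klartag, 2020). The curvature term in that formula absorbs the logarithmic divergence of $\int dr/|r|$.

*Proof of Theorem 2.* The lower bound is Lemma 1(a). For the upper bound, use coordinates in which $\Gamma=I$. Put
$$\kappa=\omega+t,\qquad\Lambda_*=\sup_\beta\Lambda(|r(\beta)|+\kappa),\qquad D=2+\Lambda(\omega),\qquad\delta=D^{-8},$$
and let $\Delta=\sum_it_i+\Lambda_*+\log D$. Then, for every $\beta$,
$$\sum_i\frac{a_ia_i^T}{|r_i|+\kappa_i}\preceq\Lambda_*I,\qquad M(\omega)\preceq DI,\qquad\|a_i\|^2\le D\omega_i^2. \tag{17}$$

Let $\varphi\in C_c^\infty(\mathbb R^p)$ be nonzero, and set
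$$u=\nabla\varphi,\qquad u_i=a_i^Tu,\qquad h=\pi^{-1}\operatorname{div}(\pi u).$$
Normalize $\varphi$ so that $Eh^2=1$. With $\|\nabla u\|$ denoting the Frobenius norm, Bochner's formula reads
$$E\|\nabla u\|^2+2\sum_iB_i(u_i^2)=1. \tag{18}$$
It follows from the usual formula for smooth potentials by mollifying $V$. Also $E\|u\|^2=-E[h\varphi]\le\operatorname{Var}(\varphi)^{1/2}$, so (1) gives
$$E\|u\|^2\le C. \tag{19}$$
We will prove that
$$\sum_iE[u_i^2\eta_i]\le C\Delta \tag{20}$$
by dividing the left side into four parts.

First, consider the region $|r_i|\ge\kappa_i$. There $\eta_i\le2/(|r_i|+\kappa_i)$. By (17) and (19), the total contribution is at most $C\Lambda_*$.

Second, consider $|r_i|<\kappa_i$ for indices with $t_i\le\omega_i$. Let $\chi$ be a 1-Lipschitz function that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Apply Lemma 4 to $\psi=u_i\chi(r_i/\omega_i)$, with 2 in place of $\delta$. Since $a_i^TM(\omega)^{-1}a_i=\omega_i^2$ and $M(\omega)^{-1}\preceq CI$,
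$$E\big[u_i^2\eta_iI(|r_i|<\kappa_i)\big]\le\frac C{\omega_i}E\big[(u_i^2+\|\nabla u_i\|^2)I(|r_i|\le3\omega_i)\big]\le CE\,\frac{u_i^2+\|\nabla u_i\|^2}{|r_i|+\kappa_i}.$$
By (17)–(19), the total is again at most $C\Lambda_*$.

Third, consider $|r_i|\le\delta\omega_i$ for indices with $t_i>\omega_i$. Lemma 4 with $\psi=u_i$ bounds the total by
$$C\delta^{1/8}D\,E\big[\|u\|^2+\|\nabla u\|^2\big]\le C .$$

Fourth, consider $\delta\omega_i<|r_i|<\kappa_i$ for indices with $t_i>\omega_i$. Here we integrate by parts along $u$ itself. The computation is an integrated analogue of Glaeser's inequality $(k')^2\le2k\sup|k''|$ for nonnegative functions $k$ on the line. Fix such an $i$, and put
$$N=(1+\|u\|^2)^{1/2},\qquad\varrho=|r_i|+\delta\omega_i,\qquad\Omega_i=\{\varrho<2\kappa_i\},$$
$$\zeta=\frac{u_i^2}{\kappa_iN^2}\Big(\frac1\varrho-\frac1{2\kappa_i}\Big)_+,\qquad\bar\zeta=\frac{u_i^2}{\kappa_iN^2\varrho},\qquad\Psi=\operatorname{sign}(r_i)\,u_i\log(1+\zeta).$$
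The region under consideration lies in $\Omega_i$, and $\eta_i\le2/\varrho$ on that region. By (17), $\zeta\le\bar\zeta\le D/\delta=D^9$. The function $\Psi$ vanishes outside $\Omega_i$ and is Lipschitz on each side of $\{r_i=0\}$.

Let a dot denote the derivative $u^T\nabla$. Almost everywhere on $\Omega_i$,
$$\dot\Psi=-\frac{\kappa_iN^2\bar\zeta^2}{1+\zeta}+\operatorname{sign}(r_i)\Big[\dot u_i\Big(\log(1+\zeta)+\frac{2\zeta}{1+\zeta}\Big)-\frac{2\zeta}{1+\zeta}\,\frac{u_i\dot N}N\Big].$$
For the first term, we have
$$\frac{\kappa_iN^2\bar\zeta^2}{1+\zeta}\ge\kappa_iN^2(\bar\zeta-1)=\frac{u_i^2}\varrho-\kappa_iN^2 .$$
Both $\log(1+\zeta)$ and $2\zeta/(1+\zeta)$ are at most $\bar\zeta^{1/2}$. Moreover, $|\dot u_i|\le N\|\nabla u_i\|$ and $|\dot N|\le N\|\nabla u\|$. Hence, on $\Omega_i$,
$$\begin{aligned}\dot\Psi+h\Psi&\le-\frac{u_i^2}\varrho+\kappa_iN^2+\frac{|u_i|}{\sqrt{\kappa_i\varrho}}\Big[2\|\nabla u_i\|+\frac{|u_i|}N\big(\|\nabla u\|+|h|\big)\Big]\\&\le-\frac{u_i^2}{2\varrho}+\kappa_iN^2+\frac C{|r_i|+\kappa_i}\Big[\|\nabla u_i\|^2+\frac{u_i^2}{N^2}\big(\|\nabla u\|^2+h^2\big)\Big].\end{aligned} \tag{21}$$
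The divergence theorem, applied on each side of the hyperplane, gives
$$E[\dot\Psi+h\Psi]=-2B_i\big(u_i^2\log(1+\zeta)\big)\ge-C(\log D)\,B_i(u_i^2). \tag{22}$$
Combine (21) and (22), sum over the indices with $t_i>\omega_i$, and use $\kappa_i\le2t_i$ and (17). The result is
$$\sum_{i:\,t_i>\omega_i}E\Big[\frac{u_i^2\,I_{\Omega_i}}{|r_i|+\delta\omega_i}\Big]\le C\Big\{EN^2\sum_it_i+\Lambda_*E\big[\|\nabla u\|^2+h^2\big]+(\log D)\sum_iB_i(u_i^2)\Big\}.$$
By (18) and (19), this is at most $C\Delta$. The proof of (20) is complete.

Since $E[h\,Kf]=-E[u^T\nabla Kf]$, Lemma 2 and (20) give
$$(E[h\,Kf])^2\le C\Delta\,\mathcal E(f)\,Eh^2 \tag{23}$$
for every bounded $f\in L^2_0(\pi)$ and every $h$ of the form $\pi^{-1}\operatorname{div}(\pi\nabla\varphi)$.

Such functions $h$ are dense in $L_0^2(\pi)$. Indeed, suppose that $k\in L^2_0(\pi)$ is orthogonal to all of them. Then the distributional Laplacian of $k\pi$ equals $-\operatorname{div}(k\pi\nabla V)$, and $k\pi\nabla V\in L^2(\mathbb R^p)$. It follows that $k\in H^1_{\rm loc}$ and $\operatorname{div}(\pi\nabla k)=0$. Testing this equation against $\chi^2k$, for a cutoff function $\chi$, gives $E[\chi^2\|\nabla k\|^2]\le4E[k^2\|\nabla\chi\|^2]$. Letting $\chi$ increase to 1 with $\nabla\chi\to0$ uniformly shows that $k$ is constant, so $k=0$.

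Thus (23) implies $E(Kf)^2\le C\Delta\,\mathcal E(f)$, first for bounded $f$ and then, by continuity, on all of $L_0^2(\pi)$. Since $I-K^2\le2(I-K)$, we conclude that $T\le2+C\Delta$. This is the stated upper bound, because $\Delta\ge\log2$.

The first special case is $t=0$. For the second, take every $t_i$ equal to $\sqrt{\Lambda(\mathbf 1)/n}$. The logarithmic term is controlled by the first inequality in (6), which gives $\Lambda(\omega)^{1/2}\le\sum_i|a_i^Td|\le\sqrt{n\Lambda(\mathbf 1)}$. □

H&K also asked whether the trace class property, proved for $\tau=1/2$ by Khare and Hobert (2011), holds at other quantile levels. It does, and two inequalities from their drift calculation give a short proof. The distinction between the median and other quantiles in Theorem 1 is therefore invisible to this property.

**Proposition 1.** *For every $X$ of full column rank and all $y$, $\tau$ and $\sigma$, the operators $K$ and $K^*$ are trace class.*

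*Proof.* Since $0\le K^*\le K$, it suffices to show that $\iint\pi(\beta|v)\pi(v|\beta)\,d\beta\,dv<\infty$ (Khare and Hobert, 2011). Write $\|b\|_v^2=\sum_ib_i^2/v_i$, and take absolute values of vectors coordinatewise. The triangle inequality gives
$$\big\|v-|m|\big\|_v^2\le3\big\|v-|r|\big\|_v^2+\tfrac32\|r-m\|_v^2 .$$
Given $v$, the variable $\|r-m\|_v^2$ is $\chi^2_p$. Therefore
$$\int\pi(\beta|v)\pi(v|\beta)\,d\beta\le2^{p/2}\exp\Big\{-\tfrac16\big\|v-|m|\big\|_v^2\Big\}\prod_i(2\pi v_i)^{-1/2}.$$
In our notation, inequalities (6) and (9) of H&K imply that $\sum_i|m_i|\le A+|\varepsilon|\sum_iv_i$, where $A<\infty$ does not depend on $v$. By Cauchy–Schwarz,
$$\big\|v-|m|\big\|_v^2\ge\frac{\big(\sum_iv_i-\sum_i|m_i|\big)^2}{\sum_iv_i}\ge(1-|\varepsilon|)^2\sum_iv_i-2A .$$
The remaining integral over $v$ is thus finite. □

Some limits of these results should be noted. Theorem 1 is sharp in the worst case, but it can be conservative for a particular data set. The design used for its lower bound has only $p+1$ nonzero rows and need not contain an intercept. We do not claim that the two bounds in Theorem 2 always have the same order. Finally, the results concern relaxation times, so a bound on burn-in also requires an estimate of the initial $L^2$ distance from $\pi$.
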